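# Gorges without Clifford points in barren plateau landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli loss functions with barren plateaus are often studied through their Clifford points. We ask whether every gorge of such a function, i.e. every connected region where it is not small, contains a Clifford point. We consider $n$-qubit brickwork circuits of universal two-qubit blocks, with a product initial state and a random Pauli observable. With high probability, the answer depends on the dimension. On a ring at constant depth, any point can be joined to a Clifford optimum by single-angle changes that reduce the magnitude of the loss by at most a polynomial factor. On a square torus, at every depth $C\sqrt{\log n}\le d\le c\sqrt n$, some global optimum cannot be joined to any Clifford point unless this magnitude drops to $e^{-c\sqrt n/d}$. For observables of full support a constant depth suffices, and the exponent $\sqrt n$ is then optimal. The obstruction is an index of symmetry-protected topological phases, which we extend to finite circuits of growing depth and to strongly broken symmetry. As a consequence, there are observables for which descent from the best Clifford point cannot reach the minimum.

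## Introduction

The loss function of a variational quantum algorithm (VQA) with a barren plateau (BP) is flat outside a small part of the parameter space [1, 2], made up of so-called narrow gorges [3, 4]. For circuits of Clifford gates and Pauli rotations, the gorges can be probed at Clifford points, where all angles are multiples of $\pi/2$ [5]. Nemkov [6] uses these points to measure how the gorges of different Pauli observables overlap in statistical models of BPs, and suggests searching for good solutions near them. A search over Clifford points is also an established way to warm-start a VQA [7].

This raises a question that does not seem to have been asked: does every gorge contain a Clifford point? A single Pauli observable looks like the most favorable case, since both its variance and its extreme values can be read off from Clifford points. We answer the question for brickwork circuits in the random Pauli model of [6]. In one dimension the answer is yes, up to a controlled decrease of the loss. In two dimensions it is no. Earlier studies of connectivity in quantum landscapes that we know of are numerical or rely on overparameterization [8, 9].

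A Pauli string is an on-site $\mathbb Z_2$ symmetry, and maximizing it means preparing a symmetric state. In two dimensions such a state can belong to the non-trivial symmetry-protected phase of Levin and Gu [10]. This phase is detected by the index of Else and Nayak [11], which Ogata [12] and Sopenko [13] constructed rigorously. Ellison et al. [14] showed that symmetric finite-depth circuits cannot turn its states into stabilizer states. Symmetry protection is also known to limit symmetric variational circuits [15].

These results assume exact symmetry, whereas a path in a landscape need not preserve it. Our main technical result is an index that remains defined, and constant, while the expectation value of the symmetry falls from one to $e^{-c\sqrt n/d}$, for depths $d$ up to a fixed fraction of the lattice side.

The algebra behind the index is Ogata's, specialized to a cyclic group. We also borrow the use of replica permutations as symmetries from [16], conjugated swaps from [17], and the multiplication of bounds over distant patches from arguments such as [18]. The new ingredient is a symmetry of three replicas whose boundary correction is an explicit circuit. It makes all estimates independent of the depth.

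## VQA

We place $n$ qubits on a ring, or on an $\ell\times\ell$ torus with $n=\ell^2$. Both $n$ and $\ell$ are even. The circuit $U(\phi)$ has $d$ layers of two-qubit blocks, which cycle through the even and odd edges in each lattice direction. Each block is

$$(R_ZR_XR_Z\otimes R_ZR_XR_Z)\,R_{XX}R_{YY}R_{ZZ}\,(R_ZR_XR_Z\otimes R_ZR_XR_Z),$$

with 15 independent angles, and can realize any two-qubit unitary up to a phase [19]. For a Pauli string $P=\bigotimes_vP_v$, the loss function is

$$L_P(\phi)=\langle\psi|P|\psi\rangle,\qquad \psi=U(\phi)|0\rangle^{\otimes n}.$$

In the statistical model of non-locality, $P$ is uniformly random. Then $\mathbb E_P\mathbb E_\phi L_P^2=2^{-n}$, so there is a BP with high probability at any depth [6].

We need only one property of a random $P$. Call $P$ **$s$-dense** if its support meets every interval of $s$ sites on the ring, or every $s\times s$ square on the torus. Full support corresponds to $s=1$. By the union bound, a random $P$ is $s$-dense with probability at least $1-1/n$ for

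$$s=\lceil\log_2n\rceil\ \text{ (ring)},\qquad s=\big\lceil\sqrt{\log_2n}\,\big\rceil\ \text{ (torus)}.\tag{1}$$

A *move* changes one angle by an arbitrary amount. Two points of the set $\{|L_P|>\theta\}$ belong to the same **gorge at level $\theta$** if they are joined by a sequence of moves visiting only points of this set. The set is open, so each of its connected components lies in a single gorge.

Let $\phi^0$ be a Clifford point at which the first layer prepares a product state with $L_P=1$ by single-qubit gates, and all other angles vanish. Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

## Gorges of non-local observables

### Ring

**Theorem 1.** *Let $P$ be $s$-dense on the ring. Every point $\phi$ with $L_P(\phi)\neq0$ lies in the same gorge as $\phi^0$ at level $e^{-Cds}|L_P(\phi)|$. If $P$ has full support on the torus, the same holds at level $e^{-Cd\ell}|L_P(\phi)|$.*

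On the ring, the decrease is polynomial for a random $P$ at constant depth, and for full support at logarithmic depth. We prove the theorem by sweeping an interface between $\phi^0$ and $\phi$ across the lattice.

*Gluing.* Let $Y$ be a set of qubits such that every qubit of $Y$ with a neighbor outside $Y$ is in the support of $P$. Suppose that $k$ blocks cross the boundary of $Y$. We claim that some point $\phi^Y$, equal to $\phi^0$ on the blocks inside $Y$ and to $\phi$ on the blocks outside $Y$, satisfies

$$|L_P(\phi^Y)|\ge(15\cdot256)^{-k}|L_P(\phi)|.\tag{2}$$

Expand the channel of each crossing block as

$$\mathcal G=\sum_{\sigma,\sigma'}\mathcal G_{\sigma'\sigma}\,\mathcal E_{\sigma'\sigma},\qquad \mathcal E_{\sigma'\sigma}(\rho)=\tfrac14\,\sigma'\operatorname{Tr}(\sigma\rho),$$

where $\sigma,\sigma'$ are two-qubit Pauli strings and $|\mathcal G_{\sigma'\sigma}|\le1$. Each $\mathcal E_{\sigma'\sigma}$ is a tensor product of two single-qubit maps. Apart from its coefficient, each of the $256^k$ terms of $L_P(\phi)$ is therefore a product of an inner and an outer factor.

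These single-qubit maps are compositions of Pauli multiplications with the completely depolarizing channel. They do not increase the trace norm, even when applied to a subsystem, so the inner factor has modulus at most one. Hence some term has an outer factor of modulus at least $256^{-k}|L_P(\phi)|$.

Keep the outer Pauli labels of this term, and set the blocks inside $Y$ to $\phi^0$. On the inner qubit $v$ of each crossing block, replace both labels by $P_v$, except that an input label in the first layer is replaced by $Z$. The inner factor now equals one, and no $\sigma$ or $\sigma'$ is the identity. For such labels, Schur orthogonality in the adjoint representation of $SU(4)$ gives

$$\mathcal E_{\sigma'\sigma}=15\int d\mathcal G\;\mathcal G_{\sigma'\sigma}\,\mathcal G .$$

The modulus of the outer factor is thus at most $15^k$ times the maximum of $|L_P|$ over the crossing blocks. This proves (2).

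*Interpolation.* Suppose that two points with $|L_P|\ge\delta$ differ in $k$ angles. We show that they are joined by moves along which $|L_P|\ge e^{-Ck}\delta$.

As a function of one angle $t$, the loss is a trigonometric polynomial $f$ of degree at most one. Hence $|f|$ is a product of two factors $|\alpha e^{it}+\beta|$. Each lies between $(|\alpha|+|\beta|)|\sin\frac{t-t_0}{2}|$, for a suitable $t_0$, and $|\alpha|+|\beta|$. By the Cauchy–Schwarz inequality,

$$\mathbb E_t|f|^{-1/4}\le\kappa\,(\max|f|)^{-1/4},\qquad \kappa=\mathbb E_t|\sin t|^{-1/2}<\infty.\tag{3}$$

Draw uniform values for the $k$ angles, and move to these values from both endpoints, one angle at a time. Iterating (3) gives $\mathbb E|L_P|^{-1/4}\le\kappa^k\delta^{-1/4}$ at each of the $2k$ points visited. For some draw, all of them have $|L_P|\ge(2k\kappa^k)^{-4}\delta$.

*Sweeping.* On the ring, let $v_1<v_2<\dots$ be the support of $P$. Let $Y$ run through the empty set, the intervals $[v_1,v_j]$, and the whole ring. The points $\phi^Y$ start at $\phi$ and end at $\phi^0$. Each obeys (2) with $k=O(d)$, and consecutive ones differ in $O(ds)$ angles. Interpolating between them proves the first statement. On the torus, take $Y$ to be the first $j$ columns. Both counts become $O(d\ell)$. ∎

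### Torus

**Theorem 2.** *Let $P$ be $s$-dense on the torus, let $Cs\le d\le c\ell$, and put $\theta=e^{-c\ell/d}$. There is a function $\nu:\{|L_P|>\theta\}\to\{\pm1,\pm i\}$ with the following properties.*

*(a) It takes equal values at points that differ in at most $cn/d^2$ angles. In particular, it is constant on each gorge at level $\theta$.*

*(b) It equals $1$ at points with at most $cn/d^2$ non-Clifford angles.*

*(c) It equals $-1$ at some point $\phi^*$ with $L_P(\phi^*)=1$.*

Thus the gorge of the global maximum $\phi^*$ contains no Clifford point. By (1), this applies to a random $P$ from depth $C\sqrt{\log n}$ on. For full support and a fixed, sufficiently large depth, Theorems 1 and 2 show that this gorge first acquires a Clifford point at level $e^{-\Theta(\sqrt n)}$.

We first construct $\phi^*$. Divide the torus into a grid of rectangular cells with sides between $s$ and $2s$, and mark one qubit from the support of $P$ in each cell. Choose local bases so that $P_v=X$ on the marked qubits. Triangulate the grid of marked qubits by adding parallel diagonals, and define

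$$\psi^*=\prod_{\text{triangles}}CCZ\;|+\rangle_{\rm marked}\otimes|\text{rest}\rangle,\tag{4}$$

where each unmarked qubit is in a stabilizer state with $P_v=1$. This is a standard representative of the Levin–Gu phase [10, 20].

Flipping three bits changes $z_1z_2z_3$ modulo two by $z_1z_2+z_2z_3+z_1z_3+z_1+z_2+z_3+1$. Every edge lies in two triangles, every vertex lies in six, and the number of triangles is even. Therefore $P\psi^*=\psi^*$.

Each $CCZ$ gate can be implemented by $O(s)$ nearest-neighbor gates inside a $2\times2$ group of cells. The triangles split into $O(1)$ classes, within each of which these groups are disjoint. Hence $\psi^*$ is prepared at some point $\phi^*$ whenever $d\ge Cs$. We take $C\ge4$.

From now on, distances are measured in the maximum norm and **in units of $d$**. Conjugation by $U$ then enlarges a support by at most one. Let $B_o(r)$ be the ball of radius $r$ around a site $o$. Define

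$$\Pi_Y=U\,|0\rangle\langle0|_Y\,U^\dagger,\qquad q_o=1-\|\Pi_{B_o(R)}P\psi\|^2.$$

The projectors $\Pi_Y$ commute and fix $\psi$. The number $q_o$ measures how much the symmetry is broken near $o$. The next section proves the following statement.

**Proposition 3.** *There are absolute constants $R\ge2$ and $\epsilon>0$ such that the following holds for $\ell\ge10Rd$. To every site $o$ one can assign a fourth root of unity $\nu_o(\phi)$, which for fixed $P$ depends only on the blocks inside $B_o(R)$. Whenever $q_o\le\epsilon$:*

*(i) $\nu_{o'}=\nu_o$ for all $o'\in B_o(2)$;*

*(ii) $\nu_o=1$ if all blocks meeting $B_o(2R)$ have Clifford angles;*

*(iii) $\nu_o=-1$ if $P$ is $s$-dense, $d\ge Cs$, and the reduced states of $\psi$ and $\psi^*$ on $B_o(R)$ are within $\epsilon$ in trace norm.*

*Proof of Theorem 2.* Choose an $M\times M$ grid of base points with $M=\lfloor\ell/d\rfloor$ and spacings between one and two. A ball of radius $2R+4$ contains at most $K=(4R+9)^2$ of them. Call a base point *bad* if $q_o>\epsilon$, and *good* otherwise.

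Among $m$ bad points we can select at least $m/K$ that are pairwise more than $2R+4$ apart. Their balls of radius $R$ have disjoint backward light cones in the state $U^\dagger PU|0\rangle$. Taking products over the selected points,

$$L_P^2\le\Big\|\prod_o\Pi_{B_o(R)}P\psi\Big\|^2=\prod_o(1-q_o)\le e^{-\epsilon m/K}.\tag{5}$$

For small $c$, the condition $|L_P|>\theta$ thus forces $m\le M/4$. At least three quarters of the rows, and of the columns, then consist of good points. Their union is connected, so $\nu_o$ is constant on it by (i). Define $\nu(\phi)$ to be this value. It is taken at $3M^2/4$ or more good base points.

For two parameter points, the corresponding majorities share at least $M^2/2$ base points. Changing one angle affects $\nu_o$ for at most $K$ base points, which gives (a). Likewise, one non-Clifford angle violates the hypothesis of (ii) for at most $K$ base points, which gives (b). At $\phi^*$ every $q_o$ vanishes, so (iii) gives (c). ∎

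## Local index

### Growing windows

We prove Proposition 3 by a limiting argument. Consider any sequence of instances with

$$R\to\infty,\qquad \ell\ge10Rd,\qquad q_o\to0.\tag{6}$$

The depth and the observable may vary along the sequence. Extend each instance periodically to the plane, with coordinates $(x,y)$ centered at $o$, and take three copies of it. Superscripts label the copies, and bold symbols denote third tensor powers, e.g. $\mathbf U=U^{\otimes3}$. For a local operator $b$, write $\langle b\rangle=\langle0|\mathbf U^\dagger b\,\mathbf U|0\rangle$.

All objects below are sequences, and *bounded* means bounded uniformly along the sequence. Let $\mathcal A$ be the algebra of operators of bounded norm supported in a ball of bounded radius around the origin. Taking limits along a fixed free ultrafilter, define the state $\omega(b)=\lim\langle b\rangle$. Let $\Omega$ be the cyclic vector of its GNS representation.

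In this section a *circuit* is a finite product of layers of disjoint gates, such that the sum over layers of the largest gate diameter is bounded. A layer may contain infinitely many gates. Circuits have bounded light cones and act on $\mathcal A$ by conjugation. We identify circuits that act in the same way.

If $Y$ contains the unit neighborhood of the support of $b$, then

$$\mathbf\Pi_Y\,b\,\mathbf\Pi_Y=\langle b\rangle\,\mathbf\Pi_Y.$$

This has two consequences. First, for such a bounded $Y$ and any circuit $\alpha$,

$$\omega(\alpha^\dagger\mathbf\Pi_Y\alpha)=1\quad\Longrightarrow\quad\omega(\alpha^\dagger b\alpha)=\omega(b).\tag{7}$$

In particular, $P^{(1)}$ preserves $\omega$, by (6). Second, $\mathbf\Pi_{B_o(r)}$ converges strongly to $|\Omega\rangle\langle\Omega|$ as $r\to\infty$. Hence only scalars commute with $\mathcal A$ in the GNS representation.

### Quiet circuits

Call a circuit $\alpha$ *quiet* if, for some $r$, we have $\omega(\alpha^\dagger b\alpha)=\omega(b)$ for all $b\in\mathcal A$ supported outside $B_o(r)$. Quiet circuits form a group, which contains the unitaries of $\mathcal A$.

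Subscripts $-$ and $+$ will denote circuits supported in the half-strips $\{x<0,\ |y|\le h\}$ and $\{x\ge0,\ |y|\le h\}$, respectively, for some bounded $h$.

**Lemma 4.** *(a) For every quiet $\alpha$ there is a unitary $\hat\alpha$ on the GNS space, unique up to a phase, with $\hat\alpha b\hat\alpha^\dagger=\alpha b\alpha^\dagger$ for all $b\in\mathcal A$.*

*(b) If $\xi_-\xi_+$ is quiet, then $\xi_-$ and $\xi_+$ are quiet, and $\hat\xi_-$ commutes with $\hat\xi_+$.*

*Proof.* (a) Let $\chi$ be the state $\mathbf U^\dagger\alpha\mathbf U|0\rangle$, and let $I=B_o(r+1)$. By quietness, any bounded region outside $I$ is found in the state $|0\rangle$ with probability tending to one.

Surround $I$ by a bounded annulus $A$, wider than twice the light-cone radius of $\mathbf U^\dagger\alpha\mathbf U$. Deleting the gates outside the backward light cone of $I\cup A$ leaves the reduced state on $I\cup A$ unchanged. It gives a pure state on a finite set $I\cup A\cup O$, where $O$ lies outside the annulus. The regions $I$ and $O$ are uncorrelated, so the largest eigenvalues of the reduced states satisfy

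$$\|\rho_I\|\ge\|\rho_I\otimes\rho_O\|=\|\rho_A\|\to1.$$

Let $a_0$ be a unitary on $I$ taking $|0\rangle$ to a top eigenvector of $\rho_I$, and put

$$a=\mathbf Ua_0\mathbf U^\dagger\in\mathcal A.\tag{8}$$

In the state $a_0^\dagger\chi$, every bounded region is in $|0\rangle$ with probability tending to one. By (7), $a^\dagger\alpha$ preserves $\omega$. It follows that

$$\hat\alpha\,b\,\Omega=(\alpha b\alpha^\dagger)\,a\,\Omega\tag{9}$$

defines an isometry with dense range, and it has the required property. Formula (9) works for any unitary $a\in\mathcal A$ such that $a^\dagger\alpha$ preserves $\omega$. Uniqueness holds because only scalars commute with $\mathcal A$.

(b) If $Y$ has diameter at most one and is far from the origin, the support of $\mathbf\Pi_Y$ meets at most one of the two half-strips. On $\mathbf\Pi_Y$, the circuit $\xi_+$ then acts either trivially or as $\xi_-\xi_+$. In both cases $\omega(\xi_+^\dagger\mathbf\Pi_Y\xi_+)=1$. This extends to finite unions of such sets, so $\xi_+$ is quiet by (7). The same holds for $\xi_-$.

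Write $\xi_+=g\xi'$, where $g\in\mathcal A$ consists of the gates meeting $\{x<10\}$ and the gates in their forward light cones. Then $\xi'$ is quiet and supported in $\{x\ge10\}$. Its state $\chi$ is exactly $|0\rangle$ on $\{x<9\}$, so its unitary (8), denoted $a'$, can be chosen with support in $\{x\ge8\}$.

We may use $a_+=ga'$ in (9) for $\xi_+$, and this unitary is supported in $\{x\ge0\}$. In the same way we obtain $a_-$ supported in $\{x<0\}$. Therefore

$$\hat\xi_-\hat\xi_+\Omega=a_+a_-\Omega=\hat\xi_+\hat\xi_-\Omega.$$

The two products agree up to a phase by (a), so they are equal. ∎

### Three replicas

Let $H=\{y>0\}$, let $P_H$ be the restriction of $P$ to $H$, and let $S_{ij}$ swap copies $i$ and $j$ at every site of $H$. Define the on-site circuit

$$\beta=S_{12}\,P_H^{(1)}P_H^{(3)}.$$

It satisfies $\beta^2=P_H^{(1)}P_H^{(2)}$ and $\beta^4=1$.

A *witness* is a pair $(\eta_-,\eta_+)$ such that $\tau=\eta_-\eta_+\beta$ is quiet. Given a witness, put

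$$N_\pm=(\eta_\pm\beta)^4=\prod_{j=0}^3\beta^j\eta_\pm\beta^{-j}.$$

These circuits are supported in the two half-strips, and $\tau^4=N_-N_+$. By Lemma 4 both are quiet. Both commute with $\tau$, since $N_\pm$ commutes with $\eta_\pm\beta$ and with $\eta_\mp$. Hence there is a phase $\mu$ with

$$\hat\tau\hat N_+=\mu\,\hat N_+\hat\tau.\tag{10}$$

**Lemma 5.** *The phase $\mu$ is a fourth root of unity. It is independent of the witness and is unchanged by a bounded shift of the origin.*

*Proof.* The operator $\hat\tau^4$ is proportional to $\hat N_-\hat N_+$, which commutes with $\hat N_+$ by Lemma 4. So $\mu^4=1$. Since $\hat\tau$ commutes with $\hat\tau^4$, we also have

$$\hat\tau\hat N_-=\mu^{-1}\hat N_-\hat\tau.\tag{11}$$

Write a second witness as $(\xi_-\eta_-,\xi_+\eta_+)$. Then $\xi_-\xi_+$ is quiet, so each factor is quiet, and we can change the two halves of the witness one at a time. Changing $\eta_-$ leaves $N_+$ fixed and multiplies $\hat\tau$ by $\hat\xi_-$, which commutes with $\hat N_+$. By (10), $\mu$ is unchanged. Changing $\eta_+$ leaves $\mu$ unchanged by (11).

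For a horizontal shift, remove the gates of $\eta_\pm$ near the origin, as in the proof of Lemma 4(b). This gives a witness for both origins.

A vertical shift replaces $\beta$ by $\beta'$, where $\beta=\gamma_-\gamma_+\beta'$. Here $\gamma_\pm$ are on-site, commute with $\beta$, and satisfy $\gamma_\pm^4=1$. The pair $(\eta_-\gamma_-,\eta_+\gamma_+)$ is a witness for $\beta'$ with the same $\tau$ and the same $N_+$. ∎

The definition of $\mu$ refers only to $\omega$ and $P$. It does not depend on which circuit prepares the state.

We will obtain all witnesses by *truncation*. Suppose that $\omega$ is preserved by a product of on-site factors and of circuits supported in a horizontal strip of bounded width, and that the on-site factors alone multiply to $\beta$. Delete the gates that straddle the vertical axis. They lie in a bounded region, so the remaining product is quiet. Moving the on-site factors to the right brings it to the form $\eta_-\eta_+\beta$. Here $\eta_\pm\beta$ is the original product with only the strip gates on one side retained.

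The reason for our choice of $\beta$ is the identity

$$\beta=S_{12}\,S_{13}\,P^{(1)}S_{13}P^{(1)},$$

in which $P$ is never restricted to a half-plane. Only the swaps are restricted, and their boundary corrections are explicit. Indeed, $\tilde S_{ij}=\mathbf US_{ij}\mathbf U^\dagger$ preserves $\omega$, because $S_{ij}$ fixes $|0\rangle$.

Let $V$ consist of the blocks crossing the boundary of $H$ and the blocks in their forward light cones. Then $V$ is supported in $\{|y|\le1\}$, and $U=VU'$, where no block of $U'$ crosses the boundary. Since $\mathbf U'$ commutes with $S_{ij}$, we have $\tilde S_{ij}=\mathbf VS_{ij}\mathbf V^\dagger$. Truncating

$$\tilde S_{12}\,\tilde S_{13}\,P^{(1)}\tilde S_{13}P^{(1)}\tag{12}$$

therefore gives a witness for every sequence satisfying (6).

For this witness, the strip width and the light-cone radii are absolute constants. Consequently $\tau$ and $N_+$ are quiet outside a ball whose radius $r$ is an absolute constant. Let $a$ and $u$ be their unitaries (8). Applying (10) to $\Omega$ and using (9), we find

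$$\mu=\lim z_o,\qquad z_o=\big\langle\,(N_+aN_+^\dagger u)^\dagger\,(\tau u\tau^\dagger a)\,\big\rangle.\tag{13}$$

The number $z_o$ makes sense for a single instance, once we fix a rule for choosing $a_0$ from $\rho_I$. It depends only on the blocks within an absolute distance of $o$. We define $\nu_o$ as the fourth root of unity nearest to $z_o$, breaking ties by a fixed rule.

### Clifford points

Suppose that along the sequence (6) all blocks meeting $B_o(2R)$ are Clifford. We may replace the other blocks by identities without changing $\omega$ or $q_o$.

Consider the Pauli strings $G_v=UZ_vU^\dagger$ for $v\in B_o(R)$. If $P$ anticommuted with one of them, we would have $q_o=1$. So $P$ eventually commutes with all of them, and $P_H$ can anticommute with $G_v$ only if $v$ is within distance one of the boundary of $H$.

Let $Q$ be the product of $UX_vU^\dagger$ over those $v$ for which $P_H$ anticommutes with $G_v$. It is a Pauli string supported in a strip. The string $QP_H$ commutes with every $G_v$, so it preserves $\omega$ when applied to any copy.

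Truncating $\tilde S_{12}(QP_H)^{(1)}(QP_H)^{(3)}$ gives a witness with

$$\eta_+\beta=\mathbf V_+\,S_{12}T^{(1)}T^{(3)}\,\mathbf V_+^\dagger,\qquad T=V_+^\dagger Q_+P_HV_+.$$

Here $T$ is a Pauli string and $S_{12}$ is a Clifford involution. The square of $S_{12}T^{(1)}T^{(3)}$ is thus a Pauli string, and its fourth power is trivial. Hence $N_+=1$ and

$$\mu=1.\tag{14}$$

### Levin–Gu state

Now suppose that $d\ge Cs$ and that the trace distance between the reduced states of $\psi$ and $\psi^*$ on $B_o(R)$ tends to zero. Then $\omega$ is the limit of three copies of $\psi^*$. By Lemma 5, we may move both axes onto cell boundaries.

Let $W$ be the product of the $CCZ$ gates that cross the boundary of $H$, and $D$ the product of those inside $H$. By (4), both $\mathbf WS_{12}\mathbf W^\dagger$ and the single-copy circuit $W(DP_HD)W^\dagger$ preserve $\omega$.

Number the marked qubits in the lowest row of $H$ by $j\in\mathbb Z$, with $j\ge0$ on the right. An edge of this row lies in one triangle of $H$, and a vertex lies in three. The count following (4) gives

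$$DP_HD=QP_H,\qquad Q=\prod_jZ_j\,CZ_{j,j+1}.$$

Truncating $\mathbf WS_{12}(QP_H)^{(1)}(QP_H)^{(3)}\mathbf W^\dagger$ gives a witness with diagonal $\eta_\pm$ and

$$\eta_+\beta=\mathbf W_+\,S_{12}T^{(1)}T^{(3)}\,\mathbf W_+^\dagger,\qquad T=Q_+P_H.$$

Up to a sign, conjugation by $P_H$ multiplies $CZ_{j,j+1}$ by $Z_jZ_{j+1}$. As an action on local operators, therefore,

$$T^2=\prod_{j\ge0}Z_jZ_{j+1}=Z_0.$$

Since $T$ is supported in $H$, we have $S_{12}T^{(1)}S_{12}=T^{(2)}$. As $\mathbf W_+$ is diagonal, it follows that

$$N_+=\mathbf W_+\,(T^2)^{(1)}(T^2)^{(2)}(T^4)^{(3)}\,\mathbf W_+^\dagger=Z_0^{(1)}Z_0^{(2)}.$$

This operator belongs to $\mathcal A$, so it serves as $\hat N_+$. It commutes with $\eta_\pm$, $S_{12}$ and $P_H^{(3)}$, and anticommutes with $P_H^{(1)}$. Hence

$$\mu=-1.\tag{15}$$

*Proof of Proposition 3.* For all large $R$, the value $\nu_o$ depends only on the blocks inside $B_o(R)$. Suppose that for every large integer $R$, some instance violates (i), (ii) or (iii) with $\epsilon=1/R$. Pass to a subsequence on which the same item fails. It satisfies (6).

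By (13) and Lemma 5, $z_o$ tends to a fourth root of unity $\mu$, and so does $z_{o'}$ for any choice of $o'\in B_o(2)$. Thus $\nu_o=\nu_{o'}=\mu$ on a set of instances belonging to the ultrafilter. This contradicts the failure of (i). Equations (14) and (15) contradict the failure of (ii) and (iii), respectively. ∎

## Warm starts

A small change of the observable can place the best solution in the gorge that the Clifford points miss. Each qubit of the product state in (4) has a single-qubit Pauli stabilizer. Conjugating these by the $CCZ$ gates gives commuting operators $F_v$, whose only common $+1$ eigenstate is $\psi^*$. Define

$$\mathcal O=-P+\frac1{2n}\sum_v\frac{1-F_v}{2}.$$

This is a sum of $O(n)$ Pauli strings. Its loss $L_{\mathcal O}=\langle\psi|\mathcal O|\psi\rangle$ attains its minimum $-1$ at $\phi^*$. The best Clifford point has $L_{\mathcal O}\le L_{\mathcal O}(\phi^0)\le-1/2<-\theta$.

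**Corollary 6.** *Under the assumptions of Theorem 2, consider a path that starts at a Clifford point and satisfies $L_{\mathcal O}<-\theta$ throughout. It may consist of continuous pieces and of jumps that change at most $cn/d^2$ angles each. Then $L_{\mathcal O}\ge-1+c/d^2$ along the whole path.*

In particular, the bound holds for every such descent from the best Clifford point. For full support and constant depth, the error is a positive constant.

*Proof.* The second term of $\mathcal O$ is non-negative, so $L_P>\theta$ along the path. By Theorem 2, $\nu=1$ along it. By (iii), at each point of the path there are at least $3M^2/4$ base points where the reduced states of $\psi$ and $\psi^*$ on $B_o(R)$ differ by more than $\epsilon$.

Projecting $\psi$ onto $F_v=1$ for all $v\in B_o(R+1)$, and normalizing, makes these reduced states equal. If the projection fails with probability $p$, it changes the state by $2\sqrt p$ in trace norm. At each of these base points, the union bound therefore gives

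$$\sum_{v\in B_o(R+1)}\Big\langle\psi\Big|\frac{1-F_v}{2}\Big|\psi\Big\rangle\ge p>\frac{\epsilon^2}{4}.$$

Every qubit lies in at most $K$ of the balls. Summing over the base points, we obtain $L_{\mathcal O}\ge-1+3\epsilon^2M^2/(32Kn)$, which proves the claim. ∎

## Conclusion

Clifford points determine the variance and the extreme values of a Pauli loss function, but they can miss an entire gorge. For brickwork circuits with a product initial state and a random Pauli observable, this happens with high probability on the torus at all depths between $C\sqrt{\log n}$ and $c\sqrt n$. On the ring at constant depth it does not happen, provided that single-angle jumps and a polynomial decrease of the loss are allowed. The averaged variance $2^{-n}$ and overlap $4^{-n}$ found in [6] are the same for both geometries, so they do not detect this difference.

We have not estimated the volumes of the gorges, and the limiting argument gives no numerical value for $c$. Random stabilizer inputs and depths beyond $c\sqrt n$ are also outside our results. For several commuting Pauli observables the symmetry group is larger and has more protected phases. It would be interesting to know whether these phases account for all the deeply separated components of the region where the gorges overlap.

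## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, "Barren plateaus in quantum neural network training landscapes", Nat. Commun. **9**, 4812 (2018).
2. M. Larocca et al., "Barren plateaus in variational quantum computing", Nat. Rev. Phys. **7**, 174 (2025).
3. M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, "Cost function dependent barren plateaus in shallow parametrized quantum circuits", Nat. Commun. **12**, 1791 (2021).
4. A. Arrasmith, Z. Holmes, M. Cerezo, and P. J. Coles, "Equivalence of quantum barren plateaus to cost concentration and narrow gorges", Quantum Sci. Technol. **7**, 045015 (2022).
5. N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov, "Barren plateaus swamped with traps", Phys. Rev. A **111**, 012441 (2025).
6. N. A. Nemkov, "Statistical models of barren plateaus and anti-concentration of Pauli observables", arXiv:2505.08758.
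7. G. S. Ravi et al., "CAFQA: A classical simulation bootstrap for variational quantum algorithms", arXiv:2202.12924.
8. K. E. Hamilton, E. Lynn, and R. C. Pooser, "Mode connectivity in the loss landscape of parameterized quantum circuits", Quantum Mach. Intell. **4**, 10 (2022).
9. H. Ohno, "Lie-group mode connectivity in quantum machine learning from a dynamical Lie algebra perspective", arXiv:2607.17554.
10. M. Levin and Z.-C. Gu, "Braiding statistics approach to symmetry-protected topological phases", Phys. Rev. B **86**, 115109 (2012).
11. D. V. Else and C. Nayak, "Classifying symmetry-protected topological phases through the anomalous action of the symmetry on the edge", Phys. Rev. B **90**, 235137 (2014).
12. Y. Ogata, "A $H^3(G,\mathbb T)$-valued index of symmetry protected topological phases with on-site finite group symmetry for two-dimensional quantum spin systems", arXiv:2101.00426.
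13. N. Sopenko, "An index for two-dimensional SPT states", arXiv:2101.00801.
14. T. D. Ellison, K. Kato, Z.-W. Liu, and T. H. Hsieh, "Symmetry-protected sign problem and magic in quantum phases of matter", arXiv:2010.13803.
15. S. Bravyi, A. Kliesch, R. Koenig, and E. Tang, "Obstacles to variational quantum optimization from symmetry protection", Phys. Rev. Lett. **125**, 260505 (2020).
16. N. Sopenko, "An index for invertible phases of two-dimensional quantum spin systems", arXiv:2410.02059.
17. P. Arrighi, V. Nesme, and R. Werner, "Unitarity plus causality implies localizability", J. Comput. Syst. Sci. **77**, 372 (2011).
18. Z. Li, D. Lee, and B. Yoshida, "How much entanglement is needed for topological codes and mixed states with anomalous symmetry?", arXiv:2405.07970.
19. B. Kraus and J. I. Cirac, "Optimal creation of entanglement using a two-qubit gate", Phys. Rev. A **63**, 062309 (2001).
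20. B. Yoshida, "Topological phases with generalized global symmetries", Phys. Rev. B **93**, 155131 (2016).
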